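\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}_2}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}_{j|h}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Short Proof of the Estimation Rate for\\ Shared Multi-Head Low-Rank Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Diep, Le, Truong, Dinh, Nguyen and Ho on hypernetwork-driven
low-rank adaptation states that least squares recovers shared adapters at the rate
$\sqrt{\log(n)/n}$ in a Voronoi loss. We give a short proof of this bound, which also
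improves it to $n^{-1/2}$. Attention heads are separated by the poles of their softmax
denominators, and the noise is controlled by one variance computation in a fixed
finite-dimensional space. No tables of derivatives, entropy bounds or maximal inequalities
are needed. The strong identifiability assumption of the original theorem cannot hold as
printed. We therefore work under a satisfiable form of it, and make explicit the
nondegeneracy conditions that the original statement omits.
\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{hu} fine-tunes a frozen weight matrix by adding a product
of two thin matrices. Reading an attention layer as a mixture of experts makes it possible to
ask how many samples are needed to estimate these factors \cite{replora}. Diep et al.\
\cite{diep} study this question for multi-head attention with shared, nonlinearly
parameterized factors. Their main result \cite[Theorem~2]{diep} bounds a Voronoi loss of the
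over-specified least squares estimator by $\cO_P(\sqrt{\log(n)/n})$.

Their proof has two long parts. One bounds the parameter loss by the prediction error. It
computes all first and second derivatives of the gates and experts, sorts the expansion into
some twenty families of functions, and asserts that these are independent. The other bounds
the prediction error through maximum likelihood, Hellinger distance, bracketing entropy and
the empirical process theory of \cite{geer}. This leads to the following question.

\begin{tcolorbox}
\textit{\textbf{(Q)} Can the rate be derived from elementary algebra and the law of large numbers?}
\end{tcolorbox}

It can, for two reasons. First, when the exponentiated scores are treated as free variables,
each head is a rational function with a linear denominator. A small change in the scores of a
head creates a double pole that no other head can cancel, and this pole reveals the change.
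Second, a model at distance $t$ from the truth lies within $\cO(t^{5/2})$ of a fixed
finite-dimensional linear space. This error is negligible next to the excess risk $t^2$, so
the textbook argument for linear regression applies.

The hypotheses need care. Assumption (A.3) of \cite{diep} asks a linearly dependent family to
be independent, so the printed theorem is vacuously true. We do not count that as a proof.
Section~\ref{sec:assumptions} gives satisfiable assumptions and explains how they differ from
the printed ones.

\begin{tcolorbox}[colback=gray!5,colframe=gray!40]
\textbf{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of the rate for the same model and estimator,
with any rank, any number of heads and any amount of over-specification. The independence and
identifiability statements that it needs are proved.
\item We remove the logarithmic factor and the Gaussian assumption on the noise.
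\item We repair the hypotheses and verify them in an example with sigmoid activations.
\end{itemize}
\end{tcolorbox}

\section{Background}
\label{sec:background}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. The
input distribution $\mu$ has compact support $\mathcal X\subset\R^d$. We write
$\|\cdot\|_\mu$ for the norm of $L^2(\mu;\R^d)$ and $\|\cdot\|_\infty$ for the supremum norm
on $\mathcal X$. Constants in $\lesssim$ and $\cO(\cdot)$ may depend on the model and the true
parameters, but not on $n$ or the fitted parameters.

\medskip\noindent
\textbf{Shared multi-head LoRA.} The model of \cite[Section~3.3]{diep} is a hierarchical
mixture of experts \cite{jordan} with $H$ heads. Expert $i$ of head $h$ depends on its
matrices only through the \emph{atom} $\theta_{h,i}=(W_{2,i}B_{h,i},\,W_{1,i}A_i)$. Let $K_h$
and $V_h$ be the frozen key and value matrices. For an atom
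$\theta=(B,A)\in\R^{d\times r}\times\R^{r\times d}$, define the update and the \emph{score}
\[
M(\theta)=\sigma_2(B)\sigma_1(A),\qquad q_h(\theta)=x^\top M(\theta)K_hx,
\]
where $\sigma_1,\sigma_2$ are the activations. Thus $q_h(\theta)$ is a quadratic form in the
input $x$. The frozen query matrix adds the same term to every score of a head, so it cancels
from the softmax. With head weights $\pi_h\in[0,1]$, biases $c_1,\dots,c_\ell$ and
$w_i=e^{c_i}/\sum_ke^{c_k}$, the regression function is
\begin{gather}
g_G=\sum_{h=1}^H\pi_h(V_hx+f_h),\qquad f_h=\frac{N_h}{Z_h},\label{eq:model}\\
Z_h=\sum_{i=1}^\ell w_ie^{q_h(\theta_{h,i})},\qquad
N_h=\sum_{i=1}^\ell w_ie^{q_h(\theta_{h,i})}M(\theta_{h,i})x.\nonumber
\end{gather}
Here $G$ is the list of all parameters. The mixing measure of head $h$ is
$\nu_h=\sum_iw_i\delta_{\theta_{h,i}}$.

\medskip\noindent
\textbf{Two classical facts.} A real-analytic function on $\R^d$ that vanishes on a set of
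positive Lebesgue measure is zero \cite{mityagin}. We also use the uniform law of large numbers
\cite[Theorem~2]{jennrich}: if $F(\xi,z)$ is continuous in $\xi$ on a compact Euclidean set,
measurable in $z$, and dominated by an integrable function of $z$, then its i.i.d.\ sample
means converge almost surely to its expectation, uniformly in $\xi$.

\section{Theoretical Developments}

We fix the estimator and loss in Section~\ref{sec:setting}, discuss the assumptions in
Section~\ref{sec:assumptions}, and state the rate in Section~\ref{sec:rate}.

\subsection{Estimation with Shared Structure}
\label{sec:setting}

\textbf{Problem setup.} We observe i.i.d.\ pairs $(X_k,Y_k)$, $k\in[n]$, with
\[
Y_k=g_{G_*}(X_k)+\varepsilon_k,\qquad X_k\sim\mu,\qquad
\E[\varepsilon_k\mid X_k]=0,\qquad \operatorname{Cov}(\varepsilon_k\mid X_k)=\sigma^2I_d .
\]
The true parameter $G_*$ has $L$ experts per head. Its quantities carry a star, and
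$g_*=g_{G_*}$.

\medskip\noindent
\textbf{Least squares estimator.} Fix $L'>L$. The fitted class $\cG$ contains $G_*$ and
consists of a compact set of parameters for each $\ell\le L'$. In particular, all atoms lie in
a compact set $\Theta$, and the weights $w_i$ are bounded away from zero. The estimator
$\widehat G_n$ is any measurable minimizer of $\sum_k\|Y_k-g_G(X_k)\|^2$ over $\cG$.

\medskip\noindent
\textbf{Voronoi loss.} Let $\tau$ be a permutation of $[H]$ with $K_{\tau(h)}=K_h$ for all $h$.
The cell $\cW$ consists of the indices $i$ for which $\theta^*_{h,j}$ is the true atom of
head $h$ nearest to $\theta_{\tau(h),i}$, with ties going to the smallest $j$. Put
$\kappa_{h,j}=1$ if $|\cW|=1$ and $\kappa_{h,j}=2$ otherwise. Then $\D(G,G_*)$ is the minimum
over such $\tau$ of
\begin{equation}\label{eq:loss}
\sum_h|\pi_{\tau(h)}-\pi_h^*|+\sum_{h,j}\pi_{\tau(h)}
\bigg[\Big|\sum_{i\in\cW}w_i-w_j^*\Big|
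+\sum_{i\in\cW}w_i\|\theta_{\tau(h),i}-\theta^*_{h,j}\|^{\kappa_{h,j}}\bigg].
\end{equation}
Up to equivalence of norms, this is the loss of \cite{diep} with two conventions fixed. First,
the weights are normalized, since adding a constant to all $c_i$ does not change $g_G$.
Second, \cite{diep} matches heads by requiring $\pi_h^*$ to be a true weight nearest to
$\pi_{\tau(h)}$. When $\D$ is small, our minimizing $\tau$ obeys that rule, and it is the only
such matching if the $\pi_h^*$ are distinct.

\subsection{Assumptions}
\label{sec:assumptions}

Diep et al.\ assume that $M$ is injective (A.1), a H\"older condition on derivatives of order
one and two (A.2), and strong identifiability (A.3). Write $\alpha_j=\sigma_1(A_j)x$ and
$\beta_j=x^\top\sigma_2(B_j)$. Assumption (A.3) asks that, for any number of distinct atoms
$(B_j,A_j)$, the functions
\begin{equation}\label{eq:A3}
x_u,\quad \alpha_j,\quad \beta_j,\quad x_ux_v,\quad x_u\alpha_j,\quad x_u\beta_j,\quad
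x_ux_v\alpha_j^2,\quad x_ux_v\beta_j^2,\quad x_ux_v\beta_j\alpha_j
\end{equation}
be linearly independent. They never are, because the entries of $\alpha_j$ are combinations of
the $x_u$. We use the following conditions.

\begin{description}
\item[(B.0) Nondegeneracy.] The set $\mathcal X$ has positive Lebesgue measure, $L\ge2$, and
all $\pi_h^*>0$. The true atoms within each head are distinct, and the $H$ pairs
$(K_h,\nu_h^*)$ are distinct.
\item[(B.1) Smoothness.] The set $\Theta$ lies in a smooth $p$-dimensional embedded submanifold
on which $M$ is $C^2$. Near each true atom, derivatives in $\theta$ are taken in fixed local
coordinates.
\item[(B.2) Independent scores.] The quadratic forms $x^\top M(\theta)Kx$ of any $H(L+L')$ or
fewer distinct pairs $(K,\theta)\in\{K_1,\dots,K_H\}\times\Theta$ are linearly independent.
\item[(B.3) Independent derivatives.] For each $h,j$, the $p$ quadratic forms
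$\partial_1q_h(\theta^*_{h,j}),\dots,\partial_pq_h(\theta^*_{h,j})$ are linearly independent.
If $U_{h,j}$ is the span of these forms and of all products of two of them, squares included,
then $\bigcap_jU_{h,j}=\{0\}$ for each $h$.
\end{description}

\noindent
\textbf{Comparison with the printed assumptions.} Assumption (A.1) is not needed separately,
and (B.1) relaxes the H\"older condition (A.2) to continuity. Conditions (B.2) and (B.3) are
what we keep of (A.3). To see this, take $K_h=I_d$, as \eqref{eq:A3} implicitly does. The
score is then $\beta_j\alpha_j$, so independence of the last family in \eqref{eq:A3} gives
(B.2). The derivatives of the score are the entries of $x_u\alpha_j$ and $x_u\beta_j$, and their
products correspond to the last three families. This holds up to factors $\sigma_1',\sigma_2'$,
which the proof in \cite{diep} tacitly takes to be nonzero. Of the joint independence of these
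five families, (B.3) retains only independence along $\Theta$ at a single atom, and the absence
of a polynomial common to all atoms of a head.

Condition (B.0) and the presence of the key matrices are additions. Without conditions of this
kind the parameters are not identifiable, whatever the activations.
Appendix~\ref{app:assumptions} gives the counterexamples, and shows that (B.0)--(B.3) can hold
for all $H,r\geq1$ and $L'>L\ge2$.

\subsection{The Estimation Rate}
\label{sec:rate}

\begin{theorem}\label{thm:main}
Under (B.0)--(B.3), we have $\D(\widehat G_n,G_*)=\cO_P(n^{-1/2})$. In particular,
$\D(\widehat G_n,G_*)=\cO_P(\sqrt{\log(n)/n})$.
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proof.

\medskip\noindent
\textbf{Sample complexity.} A true atom fitted by one expert is estimated at the rate
$\cO_P(n^{-1/2})$, and one fitted by several at the rate $\cO_P(n^{-1/4})$. At a fixed
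confidence level, accuracy $\epsilon$ thus takes $\cO(\epsilon^{-2})$ or $\cO(\epsilon^{-4})$
samples, with no hidden logarithm.

\section{Conclusion}

The polynomial sample complexity of shared multi-head LoRA follows from a comparison of poles
and a reduction to linear regression. The independence conditions (B.2) and (B.3) enter only
through Lemma~\ref{lem:poles}. Its two conclusions, identifiability and nondegeneracy of the
second-order expansion, are also what the argument of \cite{diep} rests on. Any other repair of
(A.3) that supplies them can be used with the rest of our proof unchanged.

The assumptions remain restrictive. Like (A.3), condition (B.2) prevents $\sigma_2(B)$ from
ranging over an open set with $A$ fixed. For $r\ge2$ some such restriction is unavoidable
(Appendix~\ref{app:counter}). We do not claim that it is necessary for $r=1$.

\appendix
\bigskip
\begin{center}\Large\bf Supplementary Material\end{center}

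Appendix~\ref{app:related} credits earlier work, Appendix~\ref{app:proofs} proves
Theorem~\ref{thm:main}, and Appendix~\ref{app:assumptions} collects examples that the proof
does not use.

\section{Related Works}
\label{app:related}

\paragraph{Rates for mixtures of experts.} Bounding a parameter loss through a second-order
expansion and compactness is the strong identifiability method of Chen \cite{chen}, developed
by Ho and Nguyen \cite{honguyen}. Voronoi losses are due to Manole and Ho \cite{manole}. The
method is applied to least squares for softmax gates in \cite{nhr}, to LoRA in
\cite{replora,diep}, and to gated attention in \cite{gated}, each time with the rate
$\sqrt{\log(n)/n}$. Proposition~\ref{prop:inverse} follows this scheme, including the device of
clearing a softmax denominator before expanding. Zhang and Zhang \cite{zhang} show that
Voronoi bounds can fail through non-identifiability in other softmax models. We know of no
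proof of \cite[Theorem~2]{diep} other than the original one.

\paragraph{Identifiability of attention.} Lemma~\ref{lem:free} is classical; see
\cite[Lemma~E.1]{tran} for a use of this fact in attention. The closest precedent for
Lemma~\ref{lem:poles} is Konda \cite{konda}, who treats exponentiated scores as coordinates and
isolates a head by a residue along its prime partition function. Kim and Kim \cite{kim} also
recover heads from the poles of a rational function. Konda's results concern exact
identifiability. Here the same device is applied to the second-order expansion of an
over-specified model, where the double pole gives a quantitative bound.

\paragraph{Root-$n$ rates under over-specification.} Rynkiewicz \cite{rynk} obtains root-$n$
prediction error for least squares by proving, with bracketing entropy, that normalized
differences of regression functions form a Donsker class. Le et al.\ \cite{le} take a similar
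route for mixture densities. We start from the same basic inequality as \cite{rynk}, but
Lemma~\ref{lem:linear} makes the Donsker property unnecessary. The consistency step is
Jennrich's \cite{jennrich}.

\section{Proofs of Theoretical Results}
\label{app:proofs}

\subsection{Separating the Heads}

\begin{lemma}\label{lem:free}
Let $Q_1,\dots,Q_k$ be linearly independent quadratic forms and let $R(x,y)$ be a polynomial.
If $R(x,e^{Q_1(x)},\dots,e^{Q_k(x)})=0$ for $\mu$-almost every $x$, then $R=0$.
\end{lemma}

\begin{proof}
This analytic function vanishes on $\mathcal X$, hence on $\R^d$. If $R\ne0$, it is a nonempty
sum $\sum_\gamma R_\gamma(x)e^{\gamma\cdot Q(x)}$ with nonzero polynomials $R_\gamma$ and
distinct quadratic forms $\gamma\cdot Q$. Choose $u$ at which these forms take distinct values
and no $R_\gamma$ vanishes. Along $x=tu$, $t\to\infty$, the term with the largest
$\gamma\cdot Q(u)$ dominates all the others, a contradiction.
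\end{proof}

We next define the linear map that will approximate $g_G-g_*$. Let $m$ be an array with entries
$m_h\in\R$, $m^0_{h,j}\in\R$, $m^1_{h,j}\in\R^p$ and $m^2_{h,j}\in\R^{p\times p}$. Let
$\mathcal C$ be the closed cone of arrays in which every $m^2_{h,j}$ is symmetric positive
semidefinite and $\sum_jm^0_{h,j}=0$ for every $h$. Put
\begin{gather*}
T_{h,j}F=\Big(m^0_{h,j}F+m^1_{h,j}\cdot\nabla F+\tfrac12\tr(m^2_{h,j}\nabla^2F)\Big)(\theta^*_{h,j}),
\qquad
\phi_h(\theta)=e^{q_h(\theta)}\big(M(\theta)x-f_h^*\big),\\
\Lambda(m)=\sum_hm_h(V_hx+f_h^*)+\sum_h\frac{\pi_h^*}{Z_h^*}\sum_jT_{h,j}\phi_h,
\end{gather*}
where derivatives are in $\theta$ and $T_{h,j}$ acts entrywise on vectors.

\begin{lemma}\label{lem:poles}
For any matrices $V_1,\dots,V_H$, the following hold.
\begin{itemize}
\item[(a)] If $G\in\cG$ and $\|g_G-g_*\|_\mu=0$, then there is a permutation $\tau$ with
$(K_{\tau(h)},\nu_{\tau(h)},\pi_{\tau(h)})=(K_h,\nu_h^*,\pi_h^*)$ for all $h$.
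\item[(b)] If $m\in\mathcal C$ and $\|\Lambda(m)\|_\mu=0$, then $m=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Each hypothesis involves at most $H(L+L')$ distinct pairs $(K,\theta)$. For each pair, replace
$e^{x^\top M(\theta)Kx}$ by a variable $y_{K,\theta}$. By (B.2) and Lemma~\ref{lem:free}, applied
after clearing denominators, the hypothesis becomes an identity of rational functions in
$(x,y)$. Writing $y_{h,j}$ for the variable of $(K_h,\theta^*_{h,j})$, we have
\[
Z_h^*=\sum_jw_j^*y_{h,j},\qquad N_h^*=\sum_jw_j^*y_{h,j}M(\theta^*_{h,j})x .
\]
Every $Z_h$ and $Z_h^*$ is a linear form in $y$ whose coefficients sum to one. These forms are
therefore prime in $\R[x,y]$, and one divides another only if they are equal. The $Z_h^*$ are
distinct by (B.0). Moreover, $Z_h^*$ fails to divide some entry of $N_h^*$. Otherwise
$M(\theta^*_{h,j})x$ would not depend on $j$, contrary to $L\ge2$ and (B.2). Thus
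\begin{equation}\label{eq:pole}
f_h^*\text{ has a pole along }Z_h^*,\text{ and none along }Z_k^*\text{ for }k\ne h.
\end{equation}

(a) Since $\pi_h^*>0$, the function $g_G=g_*$ has a pole along every $Z_h^*$. So $Z_h^*$ equals
some $Z_{\tau(h)}$, and $\tau$ is a permutation because the $Z_h^*$ are distinct. Equality of
these forms says that $K_{\tau(h)}=K_h$ and $\nu_{\tau(h)}=\nu_h^*$, whence $f_{\tau(h)}=f_h^*$.
Now $\sum_h(\pi_{\tau(h)}-\pi_h^*)f_h^*$ is a polynomial, and \eqref{eq:pole} gives
$\pi_{\tau(h)}=\pi_h^*$.

(b) By the chain rule, $T_{h,j}\phi_h=y_{h,j}(b_{h,j}-a_{h,j}f_h^*)$, where $b_{h,j}$ is a vector
of polynomials in $x$ whose form is irrelevant, and
\[
a_{h,j}=\underbrace{m^0_{h,j}}_{\text{degree }0}
+\underbrace{m^1_{h,j}\cdot\nabla q_h+\tfrac12\tr(m^2_{h,j}\nabla^2q_h)}_{\text{degree }2}
+\underbrace{\tfrac12(\nabla q_h)^\top m^2_{h,j}\nabla q_h}_{\text{degree }4},
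\]
with derivatives evaluated at $\theta^*_{h,j}$. The only term of $\Lambda(m)$ that can have a
double pole along $Z_h^*$ is
\[
-\frac{\pi_h^*N_h^*}{(Z_h^*)^2}\sum_ja_{h,j}y_{h,j}.
\]
As $\Lambda(m)=0$, the prime $Z_h^*$ must divide $\sum_ja_{h,j}y_{h,j}$. Hence
$a_{h,j}=w_j^*a_h$ for a polynomial $a_h(x)$ that does not depend on $j$. We compare
homogeneous parts, using (B.3).

The part of $a_h$ of degree four lies in every $U_{h,j}$, so it is zero. Writing $m^2_{h,j}$ as
a sum of matrices $vv^\top$, we get $\sum_v(v\cdot\nabla q_h)^2=0$. Thus every $v$ is zero and
$m^2_{h,j}=0$. The part of degree two is now $m^1_{h,j}\cdot\nabla q_h/w_j^*$. It also lies in
every $U_{h,j}$, so $m^1_{h,j}=0$. Finally, the numbers $m^0_{h,j}=w_j^*a_h(0)$ sum to zero over
$j$, so they vanish. What remains is $\sum_hm_h(V_hx+f_h^*)=0$, and \eqref{eq:pole} gives
$m_h=0$.
\end{proof}

\subsection{From Prediction Error to Voronoi Loss}

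\begin{proposition}\label{prop:inverse}
For all $G\in\cG$, we have $\D(G,G_*)\lesssim\|g_G-g_*\|_\mu$.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of parameters $G$, whose index we suppress, with $\D(G,G_*)>0$ and
$\|g_G-g_*\|_\mu/\D(G,G_*)\to0$. By compactness we may assume that $\ell$ is fixed and
$G\to\bar G\in\cG$. Since $\D$ is bounded, $\|g_{\bar G}-g_*\|_\mu=0$. Relabel the fitted heads,
together with their frozen matrices, by the permutation that Lemma~\ref{lem:poles}(a) gives for
$\bar G$. This preserves each $K_h$, and $g_*=g_{\bar G}=\sum_h\pi_h^*(V_hx+f_h^*)$ holds with
the relabeled $V_h$.

The weights are bounded below, so each $\theta_{h,i}$ tends to some $\theta^*_{h,j}$, and
eventually $i\in\cW$. Let $\eta_{h,i}=\theta_{h,i}-\theta^*_{h,j}$ in the local coordinates,
which distort distances by a bounded factor. With sums over $i\in\cW$, set
\[
m_h=\pi_h-\pi_h^*,\quad m^0_{h,j}=\sum_iw_i-w_j^*,\quad
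m^1_{h,j}=\sum_iw_i\eta_{h,i},\quad m^2_{h,j}=\sum_iw_i\eta_{h,i}\eta_{h,i}^\top .
\]
Then $m\in\mathcal C$ and $m\to0$. Also $\D(G,G_*)\lesssim\|m\|$, because
$w_i\|\eta_{h,i}\|=\|m^1_{h,j}\|$ in a singleton cell and
$\sum_iw_i\|\eta_{h,i}\|^2=\tr m^2_{h,j}$ in every cell.

Since $\sum_jw_j^*\phi_h(\theta^*_{h,j})=N_h^*-Z_h^*f_h^*=0$, Taylor's theorem gives, uniformly
on $\mathcal X$,
\[
Z_h(f_h-f_h^*)=\sum_{i=1}^\ell w_i\phi_h(\theta_{h,i})-\sum_jw_j^*\phi_h(\theta^*_{h,j})
=\sum_jT_{h,j}\phi_h+o(\|m\|).
\]
As $\pi_h/Z_h\to\pi_h^*/Z_h^*$ uniformly, it follows that
\[
g_G-g_*=\sum_hm_h(V_hx+f_h^*)+\sum_h\pi_h(f_h-f_h^*)=\Lambda(m)+o(\|m\|).
\]
By Lemma~\ref{lem:poles}(b), the linear map $\Lambda$ has no zero on the compact set of unit
vectors in $\mathcal C$. Hence eventually
$\|g_G-g_*\|_\mu\gtrsim\|m\|\gtrsim\D(G,G_*)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

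Let $s_{h,j}=e^{q_h(\theta^*_{h,j})}/Z_h^*$. Let $\cF$ be the space of maps
$\mathcal X\to\R^d$ whose entries are polynomials of degree at most $46$ in $x$ and the
$s_{h,j}$. This space is finite-dimensional and contains $g_*$.

\begin{lemma}\label{lem:linear}
If $D=\D(G,G_*)$ is small enough, there is $P\in\cF$ with
$\|g_G-g_*-P\|_\infty\lesssim D^{5/2}$.
\end{lemma}

\begin{proof}
Relabel the fitted heads by a permutation minimizing \eqref{eq:loss}. For small $D$, all
$\pi_hw_i$ are bounded below. So for $i\in\cW$ we have
$\|\theta_{h,i}-\theta^*_{h,j}\|\lesssim\sqrt D$, and the quadratic form
$u_{h,i}=q_h(\theta_{h,i})-q_h(\theta^*_{h,j})$ is $\cO(\sqrt D)$ on $\mathcal X$. In
\[
\frac{Z_h}{Z_h^*}=\sum_js_{h,j}\sum_{i\in\cW}w_ie^{u_{h,i}},\qquad
\frac{N_h}{Z_h^*}=\sum_js_{h,j}\sum_{i\in\cW}w_ie^{u_{h,i}}M(\theta_{h,i})x,
\]
replace each $e^u$ by $\sum_{k=0}^4u^k/k!$. At a cost of $\cO(D^{5/2})$, this gives polynomials
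$\widetilde Z_h$ and $\widetilde N_h$ in $(x,s)$ of degrees at most $9$ and $10$. Since
$\sum_jw_j^*s_{h,j}=1$, we have $\widetilde Z_h=1+\cO(\sqrt D)$. Therefore
\[
f_h=\widetilde N_h\sum_{k=0}^4(1-\widetilde Z_h)^k+\cO(D^{5/2}).
\]
The main term lies in $\cF$, as do $V_hx$ and $g_*$. Substituting in \eqref{eq:model} proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Delta=g_{\widehat G_n}-g_*$ and $t=\|\Delta\|_\mu$. By Proposition~\ref{prop:inverse} it
suffices to show that $t=\cO_P(n^{-1/2})$. All limits below hold almost surely.

The $g_G$ are uniformly bounded on $\mathcal X$ and continuous in $G$. By the uniform law of
large numbers, $n^{-1}\sum_k\|Y_k-g_G(X_k)\|^2\to d\sigma^2+\|g_G-g_*\|_\mu^2$ uniformly on
$\cG$. Hence $t\to0$. For large $n$, Proposition~\ref{prop:inverse} and Lemma~\ref{lem:linear}
then give $P\in\cF$ with $\|\Delta-P\|_\infty\lesssim t^{5/2}$.

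Let $\langle\cdot,\cdot\rangle_n$ be the Euclidean inner product averaged over the sample, with
norm $\|\cdot\|_n$. Fix an $L^2(\mu)$-orthonormal basis $e_1,\dots,e_J$ of $\cF$ and set
$S_n=(\langle\varepsilon,e_a\rangle_n)_{a\in[J]}$. Then
\begin{equation}\label{eq:variance}
\E\|S_n\|^2=J\sigma^2/n .
\end{equation}
By the law of large numbers, $\|\varepsilon\|_n$ is bounded and the empirical Gram matrix of the
basis tends to the identity. So $\|P\|_\mu$, $\|P\|_n$ and $\|\Delta\|_n$ all equal $(1+o(1))t$.
The estimator fits at least as well as $G_*$, that is,
$\|\varepsilon-\Delta\|_n^2\le\|\varepsilon\|_n^2$. Thus
\begin{align*}
(1+o(1))t^2=\|\Delta\|_n^2\le2\langle\varepsilon,\Delta\rangle_n
&\le2\|S_n\|\,\|P\|_\mu+2\|\varepsilon\|_n\|\Delta-P\|_\infty\\
&=(2+o(1))\|S_n\|\,t+o(t^2).
\end{align*}
Hence $t\le3\|S_n\|$ for all large $n$. Now \eqref{eq:variance} and Markov's inequality give
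$t=\cO_P(n^{-1/2})$.
\end{proof}

\section{Additional Details on the Assumptions}
\label{app:assumptions}

\subsection{An Example with Sigmoid Activations}

Let $\sigma_1=\sigma_2$ be the entrywise logistic function, let $K_h=I_d$, and let
$d\ge4rH(L+L')$. Let $\Theta$ be the square of atoms
\[
B_{uk}=s+2k+u,\qquad A_{ku}=t+2r+2k+u\qquad(u\in[d],\ k\in[r]),\qquad (s,t)\in[0,1]^2 .
\]
Take any $V_h$, and any $\mu$ and $G_*$ satisfying (B.0). Condition (B.1) is clear. The score of
$(s,t)$ is
\[
q=\sum_{k=1}^r\lambda_{s+2k}\,\lambda_{t+2r+2k},\qquad\text{where}\quad
\lambda_z(x)=\sum_{u=1}^d\frac{e^u}{e^u+e^{-z}}\,x_u .
\]
For $J\le d/2$ distinct values of $z$, the $2J$ linear forms $\lambda_z$ and
$\partial_z\lambda_z$ are independent. Indeed, a relation with coefficients $a_z,b_z$ makes
$\sum_z\big[a_z/(\zeta+e^{-z})+b_ze^{-z}/(\zeta+e^{-z})^2\big]$ vanish at the $d$ points
$\zeta=e^u$. The numerator of this rational function has degree less than $2J$, so the function
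is zero, and then so are all $a_z,b_z$.

Any $H(L+L')$ atoms involve at most $d/2$ values of $z$, so the corresponding forms can be used
as coordinates. Every monomial of $q$, $\partial_sq$, $\partial_tq$, or a product of two of these
derivatives, then determines $(s,t)$. This gives (B.2) and $U_{h,1}\cap U_{h,2}=\{0\}$. The
forms $\partial_sq$ and $\partial_tq$ are nonzero and share no monomial, which completes (B.3).

\subsection{Degenerate Cases}
\label{app:counter}

The first three examples apply to any activations. They account for (B.0) and for the key
matrices in (B.2) and (B.3). The fourth explains why $\Theta$ must be thin.

\begin{enumerate}
\item If $L=1$, or if all $K_h=0$, then each $f_h^*$ is linear in $x$. For $V_hx=-f_h^*$, the
true atoms and biases give $g_G=0$ for every choice of the $\pi_h$.
\item Suppose that two heads have the same frozen matrices. If they also have the same true
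mixing measure, only the sum of their weights affects $g_*$. If one has true weight zero, it can
copy the other and take part of its weight.
\item If a head of positive weight repeats an atom, one of its Voronoi cells is always empty,
and $\D$ is bounded away from zero. If $\mu=\delta_0$, the data carry no information, so some
condition on $\mu$ is needed.
\item Let $r\ge2$. Suppose that at a true atom $(B,A)$ of head $h$, the matrix $\sigma_2(B)$ can
be varied freely in a neighborhood, and that $C=\sigma_1(A)K_h\ne0$. Choose a small
skew-symmetric $S$ with $E=C^\top S\ne0$. Then $x^\top ECx=0$. Split this atom into two of half
its weight, with left factors $\sigma_2(B)\pm E$, and duplicate the corresponding atom in the
other heads. Every $Z_h$ and $N_h$ is unchanged, yet $\D>0$.
\end{enumerate}

\end{document}
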